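\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\bbR{\mathbb{R}}
\def\dx{\mathrm{d}x}
\def\dy{\mathrm{d}y}
\def\ds{\mathrm{d}s}
\def\tp{\widetilde p}

\title{On the monotonicity of $f$-divergences in a multivariate location family:\\ A pointwise proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nielsen and Okamura [arXiv:2204.10952] proved that, under regularity conditions, the $f$-divergence between two elliptical densities with a common scale matrix is a strictly increasing and differentiable function of their squared Mahalanobis distance.
We first give a simpler proof of this theorem. The divergence is the integral of a nonnegative function over a half-space, and both the function and the half-space grow as the locations move apart. This comparison works in all dimensions at once, and the sign of the derivative of the divergence never has to be determined.
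Second, we use the same formula to show that strict monotonicity requires no smoothness, and that the domination hypothesis of the theorem can be deleted.
\end{abstract}

\noindent{\bf Keywords}: $f$-divergence; location family; spherical distribution; Mahalanobis distance.

\section{Introduction}
Let $f:(0,\infty)\to\bbR$ be a convex generator with $f(1)=0$. Given positive probability density functions (PDFs) $p$ and $q$ on $\bbR^d$, their $f$-divergence~\cite{Csiszar,AliSilvey} is
$$
I_f(p:q):=\int_{\bbR^d} p(x)\,f\left(\frac{q(x)}{p(x)}\right)\dx .
$$
For a positive-definite matrix $\Sigma$, we write $\Delta_\Sigma(\mu_1,\mu_2):=\|\Sigma^{-1/2}(\mu_2-\mu_1)\|$ for the Mahalanobis distance.

Ali and Silvey~\cite{AliSilvey} observed that $f$-divergences between normal distributions with the same covariance matrix increase with this distance. Nielsen and Okamura (Theorem~1 of~\cite{NO}) replaced the normal PDF by a radially decreasing one, and obtained three properties under Assumption~\ref{ass} below:
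\begin{enumerate}
\item[P1.] The divergence is a function $h_f$ of the squared Mahalanobis distance.
\item[P2.] The function $h_f$ is strictly increasing.
\item[P3.] The function $h_f$ is differentiable.
\end{enumerate}
Property P1 is a change of variable (see~\cite{NOgroup} for general group actions), and P3 comes from a domination hypothesis. The substance of the theorem is P2.

The proof of P2 in~\cite{NO} starts in dimension one. It differentiates under the integral sign, recenters the derivative, pairs the points $y$ and $-y$, and determines the sign by the mean-value theorem. In dimension $d$, it repeats this on every line parallel to the shift and exchanges derivative and integral once more. The one-dimensional argument was used earlier for Cauchy distributions (Theorem~3 of~\cite{NOcauchy}).
We know of no other proof of the full theorem.

Monotonicity in the shift also arises for radially non-increasing noise in differential privacy: see Lemma~4.2 of~\cite{WBP} for hockey-stick divergences, and~\cite{Alghamdi} for the Kullback-Leibler divergence. One can pass from hockey-stick divergences to general $f$-divergences by an integral representation~\cite{SasonVerdu}, but we shall not need it.

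This note makes the following contributions:
\begin{itemize}
\item We prove the theorem of~\cite{NO} (Theorem~\ref{thm}), obtaining P2 from a pointwise comparison of integrands in Eq.~(\ref{eq:half}).
\item We deduce from the same equation that P2 holds without smoothness (Proposition~\ref{prop:rough}), and that P3 holds without the domination hypothesis (Proposition~\ref{prop:noiv}).
\end{itemize}

The ingredients of Eq.~(\ref{eq:half}) are known. The symmetrized generator, the substitution exchanging two locations, and the cut at the midpoint for the total variation distance all appear in~\cite{NOcauchy} (Section~1, Proposition~1 and Section~2.4.3, respectively). Folding an integral onto a half-space is also the basic device of two-point rearrangement (Section~6 of~\cite{BH}). What we add is the observation that, after folding, the integrand is monotone in the shift for every generator.

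Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:main} contains the theorem, its complete proof and some examples. Section~\ref{sec:hyp}, on which that proof does not depend, examines the hypotheses and the behavior of $h_f$ at the origin.

\section{Multivariate location families and symmetrized generators}\label{sec:notation}

\subsection{Location families}
A standard PDF $p$ on $\bbR^d$ and a positive-definite matrix $\Sigma$ generate the location family
$$
p_{\mu,\Sigma}(x):=(\det\Sigma)^{-1/2}\,p\left(\Sigma^{-1/2}(x-\mu)\right),\qquad \mu\in\bbR^d .
$$
With $e_1:=(1,0,\dots,0)^\top$, we abbreviate
$$
p_t(x):=p(x-te_1),\qquad F(t):=I_f(p:p_t),\qquad t\in\bbR .
$$

\subsection{Symmetrized generators}
To a generator $f$ we attach the function
$$
g(u):=f(u)+u\,f(1/u).
$$
Only its values on $(0,1]$ will matter. Table~\ref{tab} gives some examples.

\begin{table}[ht]
\centering
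\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
Divergence & $f(u)$ & $g(u)$ for $0<u\le1$\\ \hline\hline
Total variation & $\frac12|u-1|$ & $1-u$\\
Squared Hellinger & $(\sqrt u-1)^2$ & $2(1-\sqrt u)^2$\\
Pearson $\chi^2$ & $(u-1)^2$ & $(1-u)^2(1+1/u)$\\
Kullback-Leibler & $-\log u$ & $(1-u)\log(1/u)$\\ \hline
\end{tabular}
\caption{Symmetrized generators. Each is nonnegative and strictly decreasing on $(0,1]$.}\label{tab}
\end{table}

\section{The $f$-divergences as functions of the Mahalanobis distance}\label{sec:main}
Our hypotheses are those of~\cite{NO}.

\begin{assumption}\label{ass}
(i) The standard PDF is $p(x)=\tp(\|x\|^2)$, where $\tp:[0,\infty)\to(0,\infty)$ is $C^1$ and $\tp^{\,\prime}<0$.\\
(ii) The generator $f$ is $C^2$, with $f(1)=0$ and $f''>0$.\\
(iii) For all $v\in\bbR^d$,
$$
\int_{\bbR^d}\left|f\left(\frac{p(x+v)}{p(x)}\right)\right|p(x)\,\dx<\infty .
$$
(iv) For all compact sets $K\subset\bbR^d$,
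$$
\int_{\bbR^d}\sup_{v\in K}\left|f'\left(\frac{p(y)}{p(y+v)}\right)\right|\,\left|\tp^{\,\prime}(\|y\|^2)\right|\,\|y\|\,\dy<\infty .
$$
\end{assumption}

\begin{theorem}[Nielsen and Okamura~\cite{NO}]\label{thm}
Let Assumption~\ref{ass} hold. Then
\begin{equation}\label{eq:main}
I_f(p_{\mu_1,\Sigma}:p_{\mu_2,\Sigma})=h_f\left(\Delta_\Sigma^2(\mu_1,\mu_2)\right)\qquad\text{for all }\mu_1,\mu_2,\Sigma,
\end{equation}
where $h_f$ is strictly increasing on $[0,\infty)$ and $t\mapsto h_f(t^2)$ is $C^1$ on $\bbR$. In particular, $h_f$ is differentiable on $(0,\infty)$.
\end{theorem}

\begin{proof}\leavevmode
\begin{description}
\item[\underline{Step 1} (P1).]
Put $\Delta:=\Delta_\Sigma(\mu_1,\mu_2)$ and take an orthogonal matrix $R$ that sends $\Delta e_1$ to $\Sigma^{-1/2}(\mu_2-\mu_1)$. Since $p$ is radial, the substitution $x=\mu_1+\Sigma^{1/2}Ry$ turns the left-hand side of Eq.~(\ref{eq:main}) into $F(\Delta)$. So Eq.~(\ref{eq:main}) holds with $h_f(s):=F(\sqrt s)$, and $F(t)=h_f(t^2)$ for all real $t$.

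\item[\underline{Step 2} (P2).]
We have $g(1)=g'(1)=0$ and $g''(u)=f''(u)+u^{-3}f''(1/u)>0$. Hence $g$ is nonnegative, and strictly decreasing on $(0,1]$.

The substitution $x\mapsto te_1-x$ exchanges $p$ and $p_t$. It thus turns the integral of $p\,f(p_t/p)$ over $\{x_1>t/2\}$ into the integral of $p_t\,f(p/p_t)$ over $\{x_1<t/2\}$, which gives
\begin{equation}\label{eq:half}
\boxed{\;F(t)=\int_{\{x_1<t/2\}}p(x)\,g\left(\frac{p_t(x)}{p(x)}\right)\dx .\;}
\end{equation}
These integrals converge absolutely by (iii).

Let $0\le s<t$. If $x_1<s/2$, then $|x_1|\le s-x_1<t-x_1$, and so $p(x)\ge p_s(x)>p_t(x)$. Passing from $s$ to $t$ in Eq.~(\ref{eq:half}) therefore strictly increases the integrand at every point of $\{x_1<s/2\}$, and adds a slab on which the integrand is nonnegative. Hence $F(s)<F(t)$.

\item[\underline{Step 3} (P3).]
The $C^1$ function $s\mapsto p(x)f(p_s(x)/p(x))$ vanishes at $0$ and has derivative $\varphi(x-se_1,s)$, where
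$$
\varphi(y,s):=-2y_1\,\tp^{\,\prime}(\|y\|^2)\,f'\left(\frac{p(y)}{p(y+se_1)}\right).
$$
By (iv), $\sup_{|s|\le T}|\varphi(\cdot,s)|$ is integrable for every $T$. So Fubini's theorem gives
$F(t)=\int_0^t\int_{\bbR^d}\varphi(y,s)\,\dy\,\ds$,
and the inner integral is continuous in $s$ by dominated convergence. Thus $F$ is $C^1$.\qedhere
\end{description}
\end{proof}

\begin{remark}
Step~1 and the expression for $F'$ in Step~3 are as in~\cite{NO}. The simplification lies in Step~2, which replaces both the sign analysis of $F'$ and the passage from one to $d$ dimensions. It uses neither (iv) nor the differentiability of $p$.
\end{remark}

\begin{remark}
The statement in~\cite{NO} does not say where $h_f$ is differentiable. Its proof establishes the differentiability of $t\mapsto h_f(t^2)$, as ours does. Under Assumption~\ref{ass}, $h_f$ itself need not have a finite derivative at the endpoint $0$ (Proposition~\ref{prop:zero}).
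\end{remark}

\subsection{Nonsmooth densities and generators}
Steps~1 and~2 apply well beyond Assumption~\ref{ass}.

\begin{proposition}\label{prop:rough}
Let $p(x)=\tp(\|x\|^2)$ be a PDF with $\tp$ positive and strictly decreasing. Let $f$ be a convex generator with $f(1)=0$ which is not affine on any neighborhood of $1$. If (iii) holds, then Eq.~(\ref{eq:main}) and Eq.~(\ref{eq:half}) hold, and $h_f$ is strictly increasing.
\end{proposition}

\begin{proof}
Only the properties of $g$ have to be checked again. Like $f$, the function $uf(1/u)$ is a supremum of affine functions, so $g$ is convex. For $0<u<1$,
$$
\frac{g(u)}{1+u}=\frac1{1+u}f(u)+\frac u{1+u}f(1/u)>f(1)=0,
$$
because equality would make $f$ affine on $[u,1/u]$. Since $g(1)=0$, convexity now gives $g(v)\le\frac{1-v}{1-u}\,g(u)<g(u)$ for $0<u<v\le1$.
\end{proof}

\subsection{The case of the total variation distance}
The total variation distance violates (ii) but is covered by Proposition~\ref{prop:rough}. Here $g(u)=1-u$ on $(0,1]$. For $X\sim p$ and $t\ge0$, Eq.~(\ref{eq:half}) reads
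$$
F(t)=\int_{\{x_1<t/2\}}(p(x)-p_t(x))\,\dx=\Pr\left(|X_1|<t/2\right).
$$
In every dimension, this is $2\Phi(t/2)-1$ for the normal family, where $\Phi$ is the standard normal distribution function, and $\frac2\pi\arctan(t/2)$ for the Cauchy family. These values agree with the formulas in~\cite{NO,NOcauchy}.

\section{Differentiability of the scalar functions $h_f$}\label{sec:hyp}

\subsection{The domination hypothesis}
Because the integrand of Eq.~(\ref{eq:half}) is monotone in the shift, it supplies its own dominating function.

\begin{proposition}\label{prop:noiv}
Theorem~\ref{thm} holds under (i)--(iii) alone, and $h_f'>0$ on $(0,\infty)$.
\end{proposition}

\begin{proof}
Only Step~3 has to be replaced. Let $k:=\max(-g',0)$. This function is continuous, non-increasing, and positive exactly on $(0,1)$. For $s\ge0$, Eq.~(\ref{eq:half}) says that $F(s)$ is the integral over $\bbR^d$ of $p\,g(\min(1,p_s/p))$. This integrand is $C^1$ in $s$, with derivative $k(p_s(x)/p(x))\,\partial_1p(x-se_1)$. The derivative is nonnegative, since its first factor vanishes unless $x_1<s/2$. By Tonelli's theorem and the substitution $y=se_1-x$, for $t\ge0$,
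$$
F(t)=\int_0^tG(s)\,\ds,\qquad
G(s):=\int_{\bbR^d}k\left(\frac{p(y)}{p_s(y)}\right)|\partial_1p(y)|\,\dy .
$$
We have $G(0)=0$ and $G(s)>0$ for $s>0$. As $F$ is even, it remains to show that $G$ is finite and continuous on each interval $[0,T]$.

Put $q(y):=\tp\left(\max(\|y\|-T,0)^2\right)$. For $0\le s\le T$ we have $p_s\le q$, so the integrand of $G(s)$ is at most the continuous radial function $m:=k(p/q)\,\|\nabla p\|$.
Since $F$ is finite, $G(S)<\infty$ for some $S>4T$. On the truncated cone $\Gamma:=\{y:\ y_1\ge\|y\|/2\ge S\}$,
$$
\|y-Se_1\|^2\le\|y\|^2-S\|y\|/2\le(\|y\|-T)^2 .
$$
Thus $p_S\ge q$ and $\|\nabla p\|\le2|\partial_1p|$ on $\Gamma$, whence $\int_\Gamma m\,\dy\le2G(S)<\infty$. The set $\Gamma$ contains a fixed positive fraction of each centered sphere of radius at least $2S$, so $m$ is integrable on $\bbR^d$. Dominated convergence completes the proof.
\end{proof}

\subsection{The behavior at the origin}

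\begin{proposition}\label{prop:zero}
Let $f(u)=(u-1)^2$. In every dimension, there is a PDF $p$ for which Assumption~\ref{ass} holds and $h_f(s)/s\to\infty$ as $s\downarrow0$.
\end{proposition}

\begin{proof}
For $n\ge1$, let $w_n$ be the triangular bump centered at $n$ with height $8^n$ and area $2^{-n}$. The supports are disjoint and $\int w_n^2=\frac23\,4^n$. Put $w:=\sum_nw_n$ and
$$
\tp(s):=c\,\exp\left(-s-\int_0^sw\right),
$$
where $c$ normalizes $p$. Conditions (i) and (ii) are clear.

Since $\int w=1$, the PDF $p$ lies between two positive multiples of $\exp(-\|x\|^2)$. For $v$ in a compact set, the ratio $p(y)/p(y+v)$ and its inverse are therefore at most $C\exp(C\|y\|)$ for some constant $C$. This gives (iii). In polar coordinates, it bounds the integral in (iv) by a multiple of
$$
\int_0^\infty s^{(d-1)/2}\exp\left(C\sqrt s-s\right)(1+w(s))\,\ds<\infty .
$$

Finally, Fatou's lemma gives, for a constant $c_d>0$,
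$$
\liminf_{t\downarrow0}\frac{h_f(t^2)}{t^2}
=\liminf_{t\downarrow0}\int_{\bbR^d}\frac{(p_t-p)^2}{t^2\,p}\,\dx
\ge\int_{\bbR^d}\frac{(\partial_1p)^2}{p}\,\dx
=c_d\int_0^\infty s^{d/2}(1+w(s))^2\,\tp(s)\,\ds .
$$
The last integral is infinite because $\sum_n4^n\exp(-n)=\infty$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Alghamdi}
W.~Alghamdi, S.~Asoodeh, F.~P. Calmon, J.~F. Gomez, O.~Kosut, and L.~Sankar.
Optimal multidimensional differentially private mechanisms in the large-composition regime.
In \emph{IEEE International Symposium on Information Theory}, 2023.

\bibitem{AliSilvey}
S.~M. Ali and S.~D. Silvey.
A general class of coefficients of divergence of one distribution from another.
\emph{Journal of the Royal Statistical Society, Series B}, 28(1):131--142, 1966.

\bibitem{BH}
A.~Burchard and H.~Hajaiej.
Rearrangement inequalities for functionals with monotone integrands.
arXiv:math/0506336, 2005.

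\bibitem{Csiszar}
I.~Csisz\'ar.
Eine informationstheoretische Ungleichung und ihre Anwendung auf den Beweis der Ergodizit\"at von Markoffschen Ketten.
\emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.}, 8:85--108, 1963.

\bibitem{NOcauchy}
F.~Nielsen and K.~Okamura.
On $f$-divergences between Cauchy distributions.
arXiv:2101.12459, 2021.

\bibitem{NO}
F.~Nielsen and K.~Okamura.
On the $f$-divergences between densities of a multivariate location or scale family.
arXiv:2204.10952, 2022.

\bibitem{NOgroup}
F.~Nielsen and K.~Okamura.
Group invariance of $f$-divergences and the Fisher--Rao distance.
arXiv:2606.25790, 2026.

\bibitem{SasonVerdu}
I.~Sason and S.~Verd\'u.
$f$-divergence inequalities.
arXiv:1508.00335, 2015.

\bibitem{WBP}
Y.~Wei, A.~Bienstock, and A.~Polychroniadou.
Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy.
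arXiv:2606.08681, 2026.

\end{thebibliography}

\end{document}
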